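# EXACT LOCAL CONVERGENCE RATES OF THE DEFORMED SUPER-HALLEY METHODS FOR A CLASS OF HAMMERSTEIN EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of the deformed Super-Halley iterations with parameter $\lambda\in(0,1]$ is estimated from below for Hammerstein equations. Suppose that the kernel is continuous and symmetric, the solution is regular, the nonlinearity is of class $C^4$ with positive third derivative along the solution, and $\lambda\ne2/3$. Then every sequence of iterates that converges to the solution without reaching it has Q-order exactly three. If the kernel of the linearized problem is also positive semidefinite, the rescaled errors converge to a nonzero solution of a cubic integral equation, and every such solution occurs. More is proved for the equation with Green kernel studied by Ye and Wang, under their hypotheses and with a nonnegative quadratic coefficient. For $\lambda\neq 2/3$, the possible asymptotic error constants form a sequence tending to zero, and the largest is attained from all nearby starting points outside a nowhere dense set. For $\lambda=2/3$, the order is exactly four. With nonsymmetric kernels, every order $p>3$ can occur.

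*2020 Mathematics Subject Classification.* 65J15, 47H30, 65R20.

*Key words and phrases.* Deformed Super-Halley method, lower error bound, exact order of convergence, asymptotic error constant, Hammerstein equation.

## 1. Introduction

Let $F$ be a smooth operator between Banach spaces, and let $x^*$ be a solution of

$$F(x)=0\tag{1.1}$$

which is regular, that is, $F'(x^*)$ is invertible. The Super-Halley method approximates $x^*$ with order at least three, but it needs $F''$. Ezquerro and Hernández [5, 6] replaced $F''$ by a difference of first derivatives and obtained the following family. The member with $\lambda=2/3$ is Jarratt's method [10].

**Algorithm 1.1.** Fix $\lambda\in(0,1]$ and $x_0$. For $n=0,1,\dots$, compute

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}F(x_n),\\
H_n&=\lambda^{-1}F'(x_n)^{-1}[F'(x_n+\lambda(y_n-x_n))-F'(x_n)],\\
x_{n+1}&=y_n-\tfrac12H_n(I+H_n)^{-1}(y_n-x_n).
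\end{aligned}$$

When $F''$ is Lipschitz continuous, Ye and Wang [16] proved that

$$\|x_n-x^*\|\le q^{3^n-1}\|x_0-x^*\|,\qquad q<1,\tag{1.2}$$

for all $x_0$ in an explicit ball. They applied this to the Hammerstein operator

$$[F(x)](s)=x(s)-l(s)-\int_0^1G(s,t)\Phi(x(t))\,dt\tag{1.3}$$

on $C[0,1]$, where we have normalized the interval. In their application, $\Phi(x)=x^3+\mu x^2$, the functions $G\ge0$ and $l>0$ are continuous, and

$$M(3\|x^*\|^2+2\mu\|x^*\|)<1,\qquad M=\max_s\int_0^1G(s,t)\,dt.\tag{1.4}$$

Upper estimates for deformed Euler-Halley methods under weaker conditions are given in [1]. Optimal estimates are known for some members of the Euler-Halley family [9] and for several univariate methods [13]. Those results concern the worst case over a class of equations, and so give no lower bound for a prescribed equation and starting point. In finite dimensions, such a bound follows from compactness of the unit sphere if the leading form of the error equation has no nontrivial zero; see [12, Chapter 10], and [4] for bounds on asymptotic constants. This argument is unavailable for (1.3). There the leading form is a multiple of $e\mapsto Ke^3$, where $K$ is an integral operator, and $\|Ke^3\|/\|e\|^3\to0$ for $e(t)=\sin j\pi t$ as $j\to\infty$.

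The purpose of this paper is to show that the order in (1.2) nevertheless cannot be improved along any single nonterminating sequence, provided $G$ is symmetric, $\Phi\in C^4$, $\Phi'''(x^*)>0$ and $\lambda\ne2/3$. Theorem 3.2 gives a lower bound of the same form as (1.2). If the operator $K$, defined in (2.1), is also positive semidefinite, Theorem 3.4 gives

$$\lim_{n\to\infty}\frac{\|x_{n+1}-x^*\|}{\|x_n-x^*\|^3}=\frac{|1-3\lambda/2|}{\|u\|^2},\qquad u=Ku^3,\quad u\ne0,$$

and shows that every such $u$ occurs. Section 4 treats the equation of [16] with the Green kernel and $\mu\ge0$. It identifies the typical $u$ for starting points near $x^*$ and determines the order for $\lambda=2/3$. It ends with an example showing that symmetry cannot be omitted. The size of the convergence ball is not studied here.

The proofs rest on the observation that the errors follow a perturbed nonlinear power iteration. For unperturbed iterations of this kind, monotonicity of norm quotients goes back to Boyd [3]. A decreasing energy was found for Petviashvili's method in [11], and the Łojasiewicz inequality was applied to the higher-order power method in [15]. In Section 4 we also use an idea from monotone dynamical systems [8], namely that exceptional initial points cannot be ordered.

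## 2. Preliminaries

Throughout, $F$ is given by (1.3) on the real space $C[0,1]$ with the maximum norm $\|\cdot\|$. The functions $G$ and $l$ are continuous, $\Phi\in C^4(\mathbb R)$, and $x^*$ is a regular solution with

$$m:=\Phi'''(x^*)/6>0\quad\text{on }[0,1].$$

The case $m<0$ reduces to this one on changing the signs of $G$ and $\Phi$. Put $\langle g,h\rangle=\int_0^1ghm\,dt$, and let $\|\cdot\|_p$ be the norm of $L^p(m\,dt)$. We also write $G$ for the integral operator in (1.3), and define

$$V=\Phi'(x^*),\qquad W=\frac{\Phi''(x^*)}{2m},\qquad Kg=F'(x^*)^{-1}G(mg),\qquad c=1-\frac{3\lambda}2.\tag{2.1}$$

Then $F'(x^*)^{-1}F(x^*+e)=e-Kf(e)$, where

$$f(e)=\frac{\Phi(x^*+e)-\Phi(x^*)-Ve}{m}=We^2+e^3+f_4(e).$$

Here $f_4(e)=O(e^4)$ and $f_4'(e)=O(|e|^3)$ pointwise, uniformly on $[0,1]$.

Unless stated otherwise, the positive constants $C$ and $\delta$ depend only on the equation, $x^*$ and $\lambda$. The radius $\delta$ will be decreased finitely many times. Open balls are denoted by $\mathbf B(x,\delta)$.

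**Lemma 2.1.** *There is a continuous kernel with $(Kg)(s)=\langle K(s,\cdot),g\rangle$. In particular, $\|Kg\|\le C\|g\|_1$. If $G$ is symmetric, then $\langle Kg,h\rangle=\langle g,Kh\rangle$.*

*Proof.* The kernel is $K(\cdot,t)=F'(x^*)^{-1}G(\cdot,t)$. If $u=Kg$ and $v=Kh$, then $u=G(mg+Vu)$ and $v=G(mh+Vv)$. Symmetry of $G$ gives $\int u(mh+Vv)=\int v(mg+Vu)$, which is the last assertion. □

**Lemma 2.2.** *For $\|e\|<\delta$, one step of Algorithm 1.1 from $x^*+e$ is well defined. Let $x^*+d$ be its Newton point and $x^*+z$ its result. Then $d$ and $z=:N(e)$ are $C^1$ functions of $e$ with bounded derivatives, their norms are at most $\|e\|/2$, and*

$$d=K[f(e)+f'(e)(d-e)],\qquad z=Kg,\qquad g=ce^3+r(e),\tag{2.2}$$

*where $r$ is a $C^1$ map into $C[0,1]$ and*

$$\|r(e)\|_{4/3}\le C\|e\|\,\|e\|_4^3,\qquad\|z\|\le C\|e\|_4^3.\tag{2.3}$$

*If $f_4=0$, then*

$$g=c(e-d)^3+f(d)+\beta(z-d),\qquad\beta=f'(d)-3(1-\lambda)(e-d)^2.\tag{2.4}$$

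*In that case $r$ is a polynomial in $e,d,z$, each monomial of which is divisible by one of $e^2d$, $e^2z$, $d^2$, $dz$.*

*Proof.* The algorithm is unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. Put

$$\beta=f'(e)+\lambda^{-1}[f'(e+\lambda(d-e))-f'(e)].$$

The operators $F'(x_n)$ and $F'(x_n)(I+H_n)$ then become $I-Kf'(e)$ and $I-K\beta$. Both are close to $I$, so the step is well defined and is $C^1$ with bounded derivative near $0$. The Newton step is the first equation in (2.2). The second step reads

$$(I-K\beta)(z-d)=\tfrac12K[(\beta-f'(e))(d-e)].$$

Adding the two equations gives $z=Kg$ with

$$g=f(e)+\tfrac12(\beta+f'(e))(d-e)+\beta(z-d).\tag{2.5}$$

By Lemma 2.1, $\|d\|\le C\|e\|_2^2+C\|e\|\|d\|$, and hence $\|d\|\le C\|e\|_2^2$. Since $|\beta|\le C(|e|+|d|)$, the same argument gives $\|z\|\le C\|e\|_2^2$. Both norms are therefore at most $\|e\|/2$ for small $\delta$.

Let $f_4=0$. Expanding $\beta$ gives the expression in (2.4). The error formula of the trapezoidal rule gives

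$$f(e)+\tfrac12(f'(d)+f'(e))(d-e)=f(d)+\tfrac12(d-e)^3.$$

Substitution in (2.5) proves (2.4), and the assertion about monomials follows by inspection.

In general, (2.5) is linear in $f$ for fixed $e,d,z$, and $f_4$ contributes $O((|e|+|d|+|z|)^4)$. Thus, pointwise,

$$|r(e)|\le C\big(e^4+e^2\|e\|_2^2+\|e\|_2^4\big).$$

Hölder's inequality gives the first bound in (2.3), and Lemma 2.1 then gives the second. □

## 3. Exact convergence rate of the algorithm

In this section $G$ is symmetric and $\lambda\ne2/3$, so that $c\neq0$. For a sequence generated by Algorithm 1.1, write

$$e_n=x_n-x^*,\qquad t_n=\|e_n\|_4,\qquad\rho_n=t_{n+1}/t_n^3.$$

The sequence is called *nonterminating* if $e_n\ne0$ for all $n$.

**Lemma 3.1.** *Let $\|e_0\|<\delta$ and $e_1\ne0$. Then the sequence is nonterminating, $\rho_n\ge\rho_0/2$ for all $n$, and $\rho_n$ converges to a number $\rho\in(0,\infty)$.*

*Proof.* Write $e_{n+1}=Kg_n$ as in (2.2). By symmetry,

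$$\langle e_{n+1},g_{n+1}\rangle=\langle Kg_n,g_{n+1}\rangle=\langle g_n,e_{n+2}\rangle.$$

Estimate the absolute value of the left side from below and that of the right side from above. By (2.3) and Hölder's inequality,

$$(|c|-C\|e_{n+1}\|)\,t_{n+1}^4\le(|c|+C\|e_n\|)\,t_n^3\,t_{n+2}.$$

For small $\delta$, it follows that $t_{n+1}>0$ implies $t_{n+2}>0$, and that

$$\rho_{n+1}\ge(1-C_1\|e_n\|)\rho_n$$

with a constant $C_1$. Take $4C_1\delta\le1$. Since $\|e_{n+1}\|\le\|e_n\|/2$, we get

$$\rho_j\ge(1-2C_1\|e_n\|)\rho_n\qquad(j\ge n).$$

Hence $\rho_j\ge\rho_0/2$ and $\liminf\rho_j\ge\limsup\rho_n$. Finally, $\rho_n$ is bounded by (2.3). □

**Theorem 3.2.** *Let $G$ be symmetric and $\lambda\ne2/3$. If $x_0\in\mathbf B(x^*,\delta)$ and $x_1\ne x^*$, then*

$$\|x_n-x^*\|_4\ge q_0^{\,3^n-1}\|x_0-x^*\|_4\quad(n\ge0),\qquad q_0=\sqrt{\frac{\|x_1-x^*\|_4}{2\|x_0-x^*\|_4}}.\tag{3.1}$$

*If the operator $G$ is injective on $C[0,1]$, the condition $x_1\ne x^*$ holds for every $x_0\ne x^*$ in this ball.*

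*Moreover, every nonterminating sequence converging to $x^*$, wherever it starts, has Q-order exactly three:*

$$0<\inf_n\frac{\|e_{n+1}\|}{\|e_n\|^3}\le\sup_n\frac{\|e_{n+1}\|}{\|e_n\|^3}<\infty.\tag{3.2}$$

*Proof.* Lemma 3.1 gives $t_{n+1}/t_0\ge q_0^2(t_n/t_0)^3$, and (3.1) follows by induction. If $e_0\ne0$, then $g_0\ne0$ by (2.3). Thus $e_1=Kg_0\ne0$ when $G$ is injective.

For (3.2), apply Lemma 3.1 to a tail of the sequence. By (2.3),

$$C^{-1}t_{n+1}\le\|e_{n+1}\|\le Ct_n^3=Ct_{n+1}/\rho_n\tag{3.3}$$

for large $n$. So the two norms are equivalent along the sequence, and (3.2) follows from $\rho_n\to\rho$. □

Next we determine the shape of the error. Let $\sigma=\operatorname{sign}c$. For $\theta\in(0,1)$, put

$$a_n=\sigma^n|c|^{-1/2}\theta^{3^n},\qquad v_n=e_n/a_n.$$

Since $a_{n+1}=ca_n^3$, the relation $e_{n+1}=N(e_n)$ is equivalent to

$$v_{n+1}=Kv_n^3+\eta_n(v_n),\qquad\eta_n(v):=a_{n+1}^{-1}Kr(a_nv).\tag{3.4}$$

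**Lemma 3.3.** *For every nonterminating sequence converging to $x^*$, there is $\theta\in(0,1)$ such that $\|v_n\|$ is bounded and $\|v_n\|_4$ has a positive limit.*

*Proof.* Let $b_n=\log(\sqrt\rho\,t_n)$. Then $b_{n+1}=3b_n+\log(\rho_n/\rho)$. Hence $3^{-n}b_n$ has a finite limit $\log\theta$, and

$$b_n-3^n\log\theta=-\sum_{j\ge0}3^{-j-1}\log(\rho_{n+j}/\rho)\to0.$$

As $b_n\to-\infty$, we have $\theta<1$. It follows that $\|v_n\|_4\to\sqrt{|c|/\rho}$, and (3.3) bounds $\|v_n\|$. □

Suppose now that $K$ is positive semidefinite, that is, $\langle Kg,g\rangle\ge0$ for all $g$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ (see [2]). Its unit ball is bounded and equicontinuous, so $\mathcal H$ embeds compactly in $C[0,1]$. Also $(Kg,v)_{\mathcal H}=\langle g,v\rangle$ and $\|Kg\|_{\mathcal H}\le C\|g\|_1$. By (2.3),

$$\|\eta_n(v)\|_{\mathcal H}\le C\theta^{3^n}\|v\|^4\qquad\text{whenever }\|a_nv\|<\delta.\tag{3.5}$$

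We use the Łojasiewicz-Simon inequality in the following form [7, Theorem 1]. Let $E$ be real analytic on a Hilbert space, and let $u$ be a critical point at which the Hessian is Fredholm of index zero. Then there are $\alpha\in[1/2,1)$ and $C>0$ such that

$$|E(v)-E(u)|^\alpha\le C\|\nabla E(v)\|\quad\text{for all $v$ near }u,\tag{3.6}$$

where the norm is that of the Hilbert space.

**Theorem 3.4.** *Let $G$ be symmetric, $K$ positive semidefinite and $\lambda\ne2/3$. Let $\mathcal S$ be the set of nonzero continuous solutions of $u=Ku^3$.*

(i) *For every nonterminating sequence converging to $x^*$, there are $\theta\in(0,1)$ and $u\in\mathcal S$ such that, uniformly on $[0,1]$,*

$$x_n-x^*=\sigma^n|c|^{-1/2}\theta^{3^n}\big(u+o(1)\big).\tag{3.7}$$

*In particular, $\|e_{n+1}\|/\|e_n\|^3\to|c|/\|u\|^2$.*

(ii) *For every $u\in\mathcal S$ and all sufficiently small $\theta>0$, there is a starting point with $\|x_0-x^*\|=O(\theta)$ for which (3.7) holds.*

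The function $u$ in (3.7) is determined by the sequence, and we call it the *profile*.

*Proof.* Here constants may depend on the sequence or on $u$.

(i). Choose $\theta$ by Lemma 3.3, and abbreviate $\eta_n(v_n)$ to $\eta_n$. By (3.4) and (3.5), a tail of $\{v_n\}$ is bounded in $\mathcal H$. It is therefore precompact in $C[0,1]$ and, by (3.4) again, in $\mathcal H$. Let $u$ be a cluster point in $\mathcal H$. Lemma 3.3 shows that $u\ne0$.

Define

$$E(v)=\tfrac12\|v\|_{\mathcal H}^2-\tfrac14\|v\|_4^4,\qquad\text{so that}\quad\nabla E(v)=v-Kv^3.$$

Then $\Delta_n:=v_{n+1}-v_n=-\nabla E(v_n)+\eta_n$. Convexity of $\|v\|_4^4$ yields

$$E(v_{n+1})-E(v_n)\le(\nabla E(v_n),\Delta_n)_{\mathcal H}+\tfrac12\|\Delta_n\|_{\mathcal H}^2\le-\tfrac14\|\Delta_n\|_{\mathcal H}^2+\|\eta_n\|_{\mathcal H}^2.$$

Put $D_n=E(v_n)-E(u)+4^{-n}$ and $s_n=\|\Delta_n\|_{\mathcal H}+2^{-n}$. For large $n$ we have $\|\eta_n\|_{\mathcal H}^2\le4^{-n}/2$, and so

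$$D_n-D_{n+1}\ge s_n^2/8.$$

A subsequence of $D_n$ tends to zero. Hence $D_n$ eventually decreases to zero, and $s_n\to0$. Consequently $\nabla E(u)=0$, that is, $u\in\mathcal S$.

The Hessian of $E$ at $u$ is $I-T$, where $Th=3K(u^2h)$ is compact, self-adjoint and nonnegative on $\mathcal H$. Thus (3.6) holds in a ball of some radius $\epsilon$ about $u$. For large $n$ with $v_n$ in this ball, it gives $D_n^\alpha\le Cs_n$. By concavity,

$$D_n^{1-\alpha}-D_{n+1}^{1-\alpha}\ge(1-\alpha)D_n^{-\alpha}(D_n-D_{n+1})\ge s_n/C_2\tag{3.8}$$

with a constant $C_2$. Choose a large $j$ with $\|v_j-u\|_{\mathcal H}+C_2D_j^{1-\alpha}<\epsilon$. Summing (3.8) shows by induction that $v_n$ stays in the ball for all $n\ge j$, and that $\sum s_n<\infty$. Hence $v_n\to u$, which is (3.7).

(ii). We use the Lyapunov-Perron construction. With $v_n=u+h_n$, equation (3.4) becomes

$$h_{n+1}=Th_n+R_n(h_n),\qquad R_n(h)=K(3uh^2+h^3)+\eta_n(u+h).\tag{3.9}$$

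Choose $\omega\in(0,1)$ outside the spectrum of $T$, and let $P$ be the spectral projection for $[0,\omega)$. There are $0<\omega_1<\omega<\omega_2$ with

$$\|T^jP\|\le\omega_1^j,\qquad\|T^{-j}(I-P)\|\le\omega_2^{-j}\qquad(j\ge0),$$

where inverses are taken on the range of $I-P$. Let $\mathcal B$ be the set of sequences $h=(h_n)_{n\geq0}$ with $\|h_n\|_{\mathcal H}\le\sqrt\theta\,\omega^n$. On $\mathcal B$ define

$$(\Gamma h)_n=\sum_{j<n}T^{n-1-j}PR_j(h_j)-\sum_{j\ge n}T^{n-1-j}(I-P)R_j(h_j).$$

For small $\theta\le\omega$, we have $\theta^{3^j}\le\theta\omega^j$, and (3.5) gives $\|R_j(h_j)\|_{\mathcal H}\le C\theta\omega^j$ with $C$ independent of $\theta$. Therefore

$$\|(\Gamma h)_n\|_{\mathcal H}\le C\theta\omega^n\Big(\frac1{\omega-\omega_1}+\frac1{\omega_2-\omega}\Big),$$

and $\Gamma$ maps $\mathcal B$ into itself when $\theta$ is small.

The set $\mathcal B$ is convex, and it is compact in the product of the weak topologies. By the compact embedding, each $R_j$ is weak-to-norm continuous on the corresponding ball. The series converge uniformly on $\mathcal B$, so $\Gamma$ is continuous. The Schauder-Tychonoff theorem gives a fixed point. It satisfies (3.9), and $h_n\to0$. Hence $x_0=x^*+a_0(u+h_0)$ has the required property. □

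## 4. Application to a Hammerstein equation with cubic nonlinearity

We return to the equation of [16]. Until Example 4.6, assume that

$$\begin{gathered}\Phi(x)=x^3+\mu x^2,\qquad G(s,t)=\min\{s,t\}\,(1-\max\{s,t\}),\\ \mu\ge0,\qquad l>0,\qquad3\|x^*\|^2+2\mu\|x^*\|<8.\end{gathered}\tag{4.1}$$

The last condition is (1.4), since $M=1/8$, and it makes $x^*$ regular. Here $m=1$, $f_4=0$, $V=3(x^*)^2+2\mu x^*$ and $W=3x^*+\mu$. The operator $G$ is symmetric and injective.

We first collect some properties of $K$. Let $x_-=\max\{-x^*,0\}$. The equation gives $\|x_-\|\le\|x_-\|^3/8\le\|x_-\|/3$. Hence $x^*\ge l>0$, and so $0<V<8$ and $W>0$.

Put $\varphi(t)=t(1-t)$, so that $\varphi(s)\varphi(t)\le G(s,t)\le\varphi(s)$. The Neumann series gives $K\ge G$, and the identity $K=G+GVK$ gives $K(s,t)\le k\varphi(s)$ for some $k\geq1$. By symmetry,

$$\varphi(s)\varphi(t)\le K(s,t)\le k\min\{\varphi(s),\varphi(t)\}.\tag{4.2}$$

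If $w=Kg$, then $-w''-Vw=g$ and $w(0)=w(1)=0$. Thus $\langle g,w\rangle\ge(1-8/\pi^2)\|w'\|_2^2$. Hardy's inequality $\|w/\varphi\|_2\le C\|w'\|_2$ gives $\langle g,w\rangle\le C\|\varphi g\|_2\|w'\|_2$. Therefore

$$0\le\langle g,Kg\rangle\le C\|\varphi g\|_2^2.\tag{4.3}$$

So Theorem 3.4 applies for $\lambda\ne2/3$, and $\mathcal S$ consists of the nonzero solutions of

$$u''+Vu+u^3=0,\qquad u(0)=u(1)=0.\tag{4.4}$$

The next lemma uses classical shooting arguments. Its uniqueness proof adapts the device of [14].

**Lemma 4.1.** *Problem (4.4) has infinitely many solutions, and only finitely many in each bounded subset of $C[0,1]$. Exactly one solution $u_1$ is positive on $(0,1)$, and*

$$\pi^2-\|V\|\le\|u_1\|^2<14.$$

*Every solution that changes sign satisfies $\|u\|^2>31$.*

*Proof.* Let $u(t;\xi)$ solve the differential equation with $u(0)=0$ and $u'(0)=\xi$. It exists on $[0,1]$ by Gronwall's inequality applied to $\frac12u'^2+\frac12u^2+\frac14u^4$, and it is analytic in $\xi$. Since $\|V\|<\pi^2$, it is positive on $(0,1]$ for small $\xi>0$. Hence the zeros of $\xi\mapsto u(1;\xi)$ have no finite accumulation point. Solutions of (4.4) satisfy $|u'(0)|\le8\|u\|+\|u\|^3$, which proves the finiteness assertion.

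As $\xi\to\infty$, the function $\tau\mapsto\xi^{-1/2}u(\xi^{-1/2}\tau;\xi)$ converges locally in $C^1$ to a nonzero periodic solution of $w''+w^3=0$. So the number of zeros of $u(\cdot;\xi)$ in $(0,1]$ tends to infinity. These zeros are simple, and their number can change only when $u(1;\xi)=0$. Thus there are infinitely many solutions, and the least such $\xi>0$ gives a positive one.

Suppose that $u,v$ are positive solutions with $u'(0)<v'(0)$. Put

$$w=v/u,\qquad Z=\tfrac12(w^2u'^2-v'^2)+\tfrac14(w^2u^4-v^4).$$

Then $Z$ tends to zero at both endpoints, and

$$(u^2w')'=u^3v(1-w^2),\qquad Z'=ww'\big(u'^2+Vu^2+\tfrac12u^4\big).$$

Since $w(0+)>1$, we have $w'<0$ near $0$. If $w'$ first vanishes at $s\in(0,1)$, the first identity forces $w(s)<1$. Then $Z=\frac14u^4w^2(1-w^2)>0$ at $s$, although $Z'<0$ on $(0,s)$. Hence $w'<0$ on all of $(0,1)$. This gives $Z(1-)<0$, a contradiction.

If two consecutive zeros of a nonzero solution are at distance $\ell$, Sturm comparison gives $\|V\|+\|u\|^2\ge\pi^2/\ell^2$. Both lower bounds follow, since $4\pi^2-8>31$. Finally, let $A=\|u_1\|$. The function $u_1$ is concave and $-u_1''\ge u_1^3$. Integrating from its maximum point gives $u_1'^2\ge(A^4-u_1^4)/2$. Therefore

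$$1\le\frac{2\sqrt2}{A}\int_0^1\frac{d\tau}{\sqrt{1-\tau^4}}.$$

The integral equals $1.3110\ldots$, so $A^2<14$. □

Consider the closed convex cone

$$\mathcal C=\{h\in C[0,1]:\ h\ge\varphi\|h\|/(2k)\}.$$

Near the solution, the iteration preserves or reverses the order defined by $\mathcal C$.

**Lemma 4.2.** *Let $\lambda\ne2/3$. For $\|e\|<\delta$ and $h\in C[0,1]$,*

$$\|r'(e)h\|_1\le C\|e\|\,\|\varphi e\|_2^2\,\|h\|.\tag{4.5}$$

*If also $\|\tilde e\|<\delta$ and $\tilde e-e\in\mathcal C\setminus\{0\}$, then $\sigma(N(\tilde e)-N(e))\in\mathcal C\setminus\{0\}$.*

*Proof.* Put $\epsilon=\|e\|$, $w=K|e|$ and $b=|d|+|z|$. By (4.2),

$$\varphi\|w\|\le kw,\qquad\|w\|\le k\|\varphi e\|_2,\qquad Kb\le k\varphi\|b\|.$$

In (2.2), $K$ acts on polynomials in $e,d,z$ with no terms of degree less than two. Hence

$$b\le C\epsilon K(|e|+b)\le C\epsilon(w+\varphi\|b\|).$$

For small $\delta$, this gives first $\|b\|\le C\epsilon\|w\|$, and then $b\le C\epsilon w$ and $Kb\le C\epsilon w$.

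Let dots denote derivatives in the direction $h$. By Lemma 2.2, $\|\dot d\|+\|\dot z\|\le C\|h\|$. Differentiating (2.2) therefore gives

$$|\dot d|+|\dot z|\le C\|h\|K(|e|+b)\le C\|h\|w.$$

Each monomial of $r$ is divisible by $e^2d$, $e^2z$, $d^2$ or $dz$. The product rule yields

$$|r'(e)h|\le C\epsilon\,(|e|w+w^2)\,\|h\|.$$

Integration and (4.3) prove (4.5).

Now let $h\in\mathcal C$, and put

$$J=3|c|\int_0^1\varphi e^2h\,dt\ \ge\ \frac{3|c|}{2k}\|\varphi e\|_2^2\|h\|.$$

We have

$$\sigma N'(e)h=3|c|K(e^2h)+\sigma K(r'(e)h).$$

By (4.2), the first term lies between $\varphi J$ and $kJ$. By (4.2) and (4.5), the second has absolute value at most $C\epsilon\varphi J$, which is at most $\varphi J/3$ for small $\delta$. Thus

$$\sigma N'(e)h\ge\tfrac23\varphi J,\qquad\|N'(e)h\|\le\tfrac43kJ.$$

So $\sigma N'(e)h\in\mathcal C$, and this function is nonzero when $e$ and $h$ are nonzero. Integration along the segment from $e$ to $\tilde e$ completes the proof. □

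**Theorem 4.3.** *Assume (4.1), and let $\lambda\ne2/3$.*

(i) *The limits of $\|e_{n+1}\|/\|e_n\|^3$ along nonterminating sequences converging to $x^*$ are exactly the numbers $|c|/\|u\|^2$, where $u$ is a nonzero solution of (4.4). They form an infinite sequence $\kappa_1>\kappa_2>\cdots$ tending to zero, and*

$$\kappa_2<\frac{|c|}{31},\qquad\frac{|c|}{14}<\kappa_1=\frac{|c|}{\|u_1\|^2}\le\frac{|c|}{\pi^2-\|V\|}.$$

(ii) *Let $\Sigma$ be the set of $x_0\in\mathbf B(x^*,\delta)\setminus\{x^*\}$ whose limit differs from $\kappa_1$. Then $\Sigma$ is nowhere dense, and every line parallel to the constant function $1$ contains at most one point of $\Sigma$.*

*Proof.* Assertion (i) follows from Theorem 3.4 and Lemma 4.1.

For (ii), Theorem 3.2 shows that every $x_0\ne x^*$ in the ball gives a nonterminating sequence. By Lemma 4.1, $x_0\in\Sigma$ exactly when the profile changes sign. We claim that no two points of $\Sigma$ differ by a nonzero element of $\mathcal C$.

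Suppose that $x_0,\tilde x_0\in\Sigma$ and $\tilde x_0-x_0\in\mathcal C\setminus\{0\}$. Let $(\theta,u)$ and $(\tilde\theta,\tilde u)$ be given by (3.7). Lemma 4.2 shows that

$$\tilde\theta^{3^n}\tilde v_n-\theta^{3^n}v_n\in\mathcal C\setminus\{0\}\qquad(n\ge0).$$

If $\tilde\theta>\theta$, this implies $\tilde u\ge0$. If $\tilde\theta<\theta$, it implies $u\le0$. Both profiles change sign, so $\tilde\theta=\theta$.

It follows that $h_n=\tilde v_n-v_n$ is a bounded sequence in $\mathcal C\setminus\{0\}$, and that $\tilde u\ge u$. By (4.5), $\|\eta_n(\tilde v_n)-\eta_n(v_n)\|=O(\theta^{3^n}\|h_n\|)$. Hence (3.4) gives

$$h_{n+1}=K(\Pi h_n)+o(\|h_n\|),\qquad\Pi=u^2+u\tilde u+\tilde u^2\ge0.$$

Let $u_+=\max\{u,0\}$ and $\psi=u_+^3\ne0$. Positivity of $K$ gives $K\psi\ge Ku^3=u$ and $K\psi\ge0$, so $K\psi\ge u_+$. Moreover, $\Pi\ge3u^2$ wherever $u>0$. Therefore

$$\langle\psi,h_{n+1}\rangle=\langle K\psi,\Pi h_n\rangle+o(\|h_n\|)\ge3\langle\psi,h_n\rangle+o(\|h_n\|).$$

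Since $h_n\in\mathcal C\setminus\{0\}$, we have $\langle\psi,h_n\rangle\ge\langle\psi,\varphi\rangle\|h_n\|/(2k)>0$. So $\langle\psi,h_n\rangle$ eventually at least doubles at every step. This contradicts boundedness and proves the claim.

The cone $\mathcal C$ contains $\mathbf B(1,1/2)$, and the assertion about lines follows. Also, for each $x\in\Sigma$ and $s>0$, the ball $\mathbf B(x+s1,s/2)$ misses $\Sigma$. Hence $\Sigma$ is nowhere dense. □

**Remark 4.4.** The one-step estimate in [16] has the asymptotic constant $\gamma^2+(\frac16+\frac\lambda4)L$, with $\gamma$ and $L$ given by formulas (4.5) and (4.6) of that paper. Take $\mu=0$, $l=1-\varphi/2$, $x^*=1$ and $\lambda=1$. Then $\gamma=L=6/5$, and that constant is $1.94$. By Theorem 4.3, the best possible constant $\kappa_1$ lies between $0.035$ and $0.073$.

For Jarratt's parameter the cubic term vanishes, and a lower bound follows from positivity.

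**Theorem 4.5.** *Assume (4.1), and let $\lambda=2/3$. Every $x_0\in\mathbf B(x^*,\delta)\setminus\{x^*\}$ gives a nonterminating sequence with*

$$C^{-1}\|e_n\|^4\le\|e_{n+1}\|\le C\|e_n\|^4\qquad(n\ge1),$$

*where $C$ does not depend on $x_0$.*

*Proof.* Consider one step, and put $\epsilon=\|e\|$ and $A=A(e)=\int_0^1\varphi e^2\,dt$. By (4.2), $\|Kg\|\le k\int\varphi|g|$ and $\varphi/30\le K\varphi\le k\varphi$. Since $W>0$ and

$$d=K[-We^2-2e^3+f'(e)d],$$

we obtain, for small $\delta$,

$$\|d\|\le CA,\qquad-\langle\varphi,d\rangle=\langle K\varphi,We^2+2e^3-f'(e)d\rangle\ge A/C.$$

The Cauchy-Schwarz inequality then gives $\int\varphi d^2\ge A^2/C$. The function $f$ is convex near zero, so (2.2) also gives the one-sided bound $d\le Kf(d)\le CA^2$.

For $\lambda=2/3$, formula (2.4) becomes

$$g=-Wd^2-2d^3+(e-d)^2d+\beta z.$$

It follows that $\|z\|\le CA^2+C\epsilon\|z\|$, and so $\|z\|\le CA^2$. Together with $d\le CA^2$, this gives $g\le-Wd^2+C\epsilon A^2$ pointwise. Thus, for small $\delta$,

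$$-\langle\varphi,z\rangle=-\langle K\varphi,g\rangle\ge A^2/C.$$

Consequently $\|z\|$ is comparable to $A(e)^2$, and $A(z)$ is comparable to $\|z\|^2$, with uniform constants. Applying these two facts to consecutive steps proves the theorem. □

Finally, the symmetry assumption in Theorem 3.2 cannot be omitted, even under all the hypotheses of [16, Theorem 4.1].

**Example 4.6.** Fix $p>3$ and $\lambda\ne2/3$. For $j\ge0$, let $I_j=[2^{-j-1},2^{-j}]$. Choose a continuous function $\chi_j:[0,1]\to[0,1]$ which vanishes outside the interior of $I_j$ and equals $1$ on its middle third. Choose a continuous $\psi_j\ge0$ supported in that middle third, with $\int\psi_j=1$ and $\|\psi_j\|\le C2^j$. Put

$$G(s,t)=\sum_{j\ge0}\omega_j\chi_{j+1}(s)\psi_j(t),\qquad\omega_j=4^{-p^j}.$$

This kernel is continuous and nonnegative, and $M=1/4$. Let $\Phi(x)=x^3$ and $l=1-G1\ge3/4$. Then $x^*=1$ is a solution satisfying (1.4), and $K=(I-3G)^{-1}G$.

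Let $X_n$ be the space of continuous functions vanishing on $I_0\cup\dots\cup I_{n-1}$, with $X_0=C[0,1]$. For $g\in X_n$,

$$\|Kg\|\le4\omega_n\|g\|,\qquad Kg-\omega_n\langle\psi_n,g\rangle\chi_{n+1}\in X_{n+2}.$$

In particular, $KX_n\subset X_{n+1}$. If $e\in X_n$ and $\|e\|<\delta$, then (2.2) and (2.4) show successively that $d,z\in X_1,\dots,X_{n+1}$. Hence $g=ce^3$ on $I_n$.

For $\|e_0\|<\delta$ and $n\geq1$, it follows that $e_n\in X_n$ and $e_n=b_n\chi_n$ on $I_n$, where

$$b_1=c\,\omega_0\langle\psi_0,e_0^3\rangle,\qquad b_{n+1}=c\,\omega_nb_n^3.$$

We also have $|b_n|\le\|e_n\|$ and $\|e_{n+1}\|\le C\omega_n\|e_n\|^3$. The condition $\langle\psi_0,e_0^3\rangle\ne0$ defines an open dense subset of the ball. On that subset, taking logarithms in the two recurrences gives

$$\log\|e_n\|=-\frac{\log4}{p-3}\,p^n+O(3^n).$$

All these sequences are therefore nonterminating and converge with order $p$, in the sense that $\log\|e_{n+1}\|/\log\|e_n\|\to p$.
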